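\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bx}{{\bm x}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\ttheta}{\widetilde{\theta}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{User-Level Private Convex Optimization by Counting Objections}
\author{Claude}
\date{Autonomous unpublished manuscript}

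\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of \citet{GKK23a} on stochastic convex optimization with user-level differential privacy. It states that $n$ users with $m$ samples each suffice for excess risk $\tO_\eps\big(\frac{1}{\sqrt{nm}}+\frac{\sqrt d}{n\sqrt m}\big)$, for non-smooth losses, once $n$ exceeds a logarithmic threshold that does not depend on the dimension $d$. The same argument proves their output perturbation theorem and their bounds for empirical risk and for strongly convex losses.

The main idea is to let the users vote. A proposal is a point together with one small linear tilt per user, where the tilts sum to zero. A user objects if the point does not minimize their tilted loss. The least number of objections has sensitivity one, and any two proposals with few objections have nearby points. These two facts replace the analysis of deletion sensitivity.
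\end{abstract}

\section{Introduction}

Differential privacy (DP) \citep{DMNS06} limits the influence of any one contributor on the output of an algorithm. When a contributor supplies many samples, \emph{user-level} DP protects all of them at once. For convex optimization, \citet{Levy21} and \citet{NME22} showed that additional samples per user reduce the cost of this protection, provided that the loss is smooth. \citet{GKK23a} removed the smoothness assumption while using only logarithmically many users. Later work improved the running time and the dependence on $\eps$, through more elaborate gradient methods \citep{AL24,LLA24}.

In this paper we reprove the result of \citet{GKK23a} by an elementary argument. Apart from textbook facts about DP and convexity, it uses only Azuma's inequality for vectors.

\subsection{Background}

A dataset $\bx=(\bx_1,\dots,\bx_n)$ gives user $i$ the items $\bx_i=(x_{i,1},\dots,x_{i,m})$. We write $\bx\sim\bx'$ if the two datasets agree outside one user. For a permutation $\pi$ of $[n]\times[m]$, the dataset $\bx^\pi$ has entries $x_{\pi(i,j)}$; a random $\pi$ is always uniform. We take $\eps\in(0,1]$ and $\delta\in(0,1/2]$, and $C$ denotes a large absolute constant.

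\begin{definition}[User-Level DP]
Random variables $X,Y$ are \emph{$(\eps,\delta)$-close} if $\Pr[X\in E]\le e^\eps\Pr[Y\in E]+\delta$ for every event $E$, and likewise with $X,Y$ exchanged. A mechanism $\cM$ is \emph{$(\eps,\delta)$-DP} if $\cM(\bx)$ and $\cM(\bx')$ are $(\eps,\delta)$-close whenever $\bx\sim\bx'$.
\end{definition}

Closeness survives post-processing, and its parameters add under adaptive composition. If $\|u-u'\|\le\Delta$, then $\cN(u,\sigma^2I)$ and $\cN(u',\sigma^2I)$ are $(\eps/2,\delta/2)$-close for
\begin{equation}\label{eq:gauss}
\sigma=3\Delta\sqrt{\ln(3/\delta)}/\eps .
\end{equation}
See \citet[Appendices A and B]{DR14}. We also use the vector Azuma inequality \citep[Theorem 3.5]{Pin94}: a martingale $0=Y_0,\dots,Y_m$ in $\R^d$ with increments of norm at most $b$ satisfies
\begin{equation}\label{eq:azuma}
\Pr[\|Y_m\|\ge y]\le 2\exp\big(-y^2/(2mb^2)\big)\qquad\text{for all } y\ge0.
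\end{equation}

\paragraph{Convex Optimization.}
The parameter set $\cK\subseteq\R^d$ is compact and convex with Euclidean diameter at most $R$, and $\Pi_\cK$ is the projection onto it. Each loss $\ell(\cdot;x)$ is $G$-Lipschitz and $\mu$-strongly convex on $\cK$, where $\mu=0$ means convex. The empirical and population losses are
\[
\cL(\theta;\bx)=\frac1{nm}\sum_{i,j}\ell(\theta;x_{i,j}),\qquad \cL(\theta;\cD)=\E_{x\sim\cD}\,\ell(\theta;x).
\]
Minimizing them over $\cK$ is \emph{empirical risk minimization} (ERM) and \emph{stochastic convex optimization} (SCO), respectively.

Let $F,F'$ be $\rho$-strongly convex on $\cK$, with minimizers $\theta,\theta'$. Both $F(\theta')-F(\theta)$ and $F'(\theta)-F'(\theta')$ are at least $\frac\rho2\|\theta-\theta'\|^2$, so
\begin{equation}\label{eq:two}
\rho\|\theta-\theta'\|^2\le (F-F')(\theta')-(F-F')(\theta).
\end{equation}
In particular, $\|\theta-\theta'\|\le\Gamma/\rho$ if $F-F'$ is $\Gamma$-Lipschitz.

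\subsection{Our Results}

We prove the main theorem of \citet{GKK23a}, their Theorem 5.1, together with its four companions; see Table~\ref{tab:results}. As in their paper, $\tO_\eps$ hides a factor $\mathrm{poly}(\log(1/\delta),\log(nm),1/\eps)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|c|}
\hline
 & Bound, up to $\tO_\eps$ & \citet{GKK23a} & This paper\\ \hline
Output perturbation & $\frac{G}{\mu n\sqrt m}$ & Theorem 3.1 & Theorem~\ref{thm:pert}\\ \hline
ERM, convex & $RG\frac{\sqrt d}{n\sqrt m}$ & Theorem 4.1 & Theorem~\ref{thm:erm}\\
ERM, strongly convex & $\frac{G^2}{\mu}\cdot\frac{d}{n^2m}$ & Theorem 4.3 & Theorem~\ref{thm:sc-erm}\\ \hline
SCO, convex & $RG\big(\frac{\sqrt d}{n\sqrt m}+\frac1{\sqrt{nm}}\big)$ & Theorem 5.1 & Theorem~\ref{thm:sco}\\
SCO, strongly convex & $\frac{G^2}{\mu}\big(\frac{d}{n^2m}+\frac1{nm}\big)$ & Theorem 5.3 & Theorem~\ref{thm:sc-sco}\\ \hline
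\end{tabular}
\caption{The statements reproved here. The first row bounds the noise scale and the others bound the expected excess risk. None assumes smoothness.}
\label{tab:results}
\end{table}

\paragraph{DP-ERM and DP-SCO.}
Privacy holds for all datasets. As in the original statements, the ERM bounds hold for a random permutation of any dataset, and the SCO bounds hold for i.i.d.\ data. All four require only
\begin{equation}\label{eq:users}
n\ge CT\log(T/\delta)/\eps,\qquad\text{where } T:=\lceil\log_2(2nm)\rceil .
\end{equation}
This is the original requirement $n\ge\widetilde\Omega(A)$ with $A=\log(1/\delta)\log(2m)/\eps$. Indeed, for $n\ge A$ the right side of \eqref{eq:users} is $O(A\log^2(2n))$.

\paragraph{Dependence on $\eps$ and Computation.}
Our noise scales as $\eps^{-2}$, compared with $\eps^{-2.5}$ in the original. The five theorems make no claim about running time, and we make none for the mechanism in the main text. Appendix~\ref{app:fast}, which the main proof does not need, gives a variant that solves only $n+1$ convex programs per phase and whose noise scales as $\eps^{-1}$.

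\section{Technical Overview}

\paragraph{The Obstacle.}
For a $\mu$-strongly convex loss, one user can move the empirical minimizer $\theta^*$ by about $G/(\mu n)$. We want noise that is $\sqrt m$ times smaller. \citet{GKK23a} observed that $\theta^*$ does not depend on how the items are divided among the users. After a random division, the users' gradients at $\theta^*$ are therefore within about $G/\sqrt m$ of their mean. The difficulty is to test this privately, because changing one user moves $\theta^*$, and without smoothness this can change every user's gradient.

\paragraph{Voting on Proposals.}
We make the point and the centered gradients part of a \emph{proposal}, taken from a set that does not depend on the data. Each user checks their own part of the proposal against their own items. Changing one user then changes one vote. We take the proposal with the fewest objections, test that number, and add Gaussian noise to its point.

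\paragraph{From Output Perturbation to DP-ERM and DP-SCO.}
We run the localization scheme of \citet{FKT20} on the full dataset. Its idealized version is a composition of proximal maps, so it is stable under the replacement of one item, and the ERM bound transfers to SCO. For strongly convex losses we leave the first phase unregularized. Thus one algorithm gives all four risk bounds.

\paragraph{Comparison to Previous Work.}
\citet{GKK23a} control deletion sensitivity on every subset obtained by removing $O(\log(1/\delta)/\eps)$ users, and analyze a private search through families of stable subsets. They then use four optimization algorithms and a tail bound on the distance between the empirical and population minimizers. Our proof involves no sub-datasets, sample splitting or shrinking domains, and does not need that tail bound. We keep their permutation argument, their truncated Laplace threshold and their comparison with an idealized algorithm. The closest precursor of a proposal is in their Appendix C, where small user gradients at $\theta^*$ certify that the subset search can be skipped. The new step here is to count the users who violate such a certificate, which removes the subset search altogether.

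The later proofs that we know of use more machinery. The general reduction of \citet{GKK23b} combines a similar subset search with a perfect generalization theorem, and takes an item-level optimizer as input. \citet{AL24} obtain optimal rates in polynomial time. They use randomized outlier removal with a coupling argument, the sparse vector technique, randomized smoothing, the generalization property of DP and the stability of multi-pass SGD. \citet{LLA24} and \citet{Low26b} develop that approach for speed and for heavy tails. The black-box evaluator of \citet{LRST25} is one-dimensional, and its extension by \citet{AAS26} deletes $\mathrm{poly}(d)$ users.

Several of our other ingredients are classical. Lemma~\ref{lem:ptr} is propose-test-release \citep{DL09}. Our use of it resembles projection onto a set of good datasets \citep{BBDS13,BGSUZ21}. The tilts are the Lagrange multipliers of consensus optimization, known in economics as Lindahl prices \citep{Fol70}. The stability argument follows \citet{BE02}, \citet{SSSS09} and \citet{HRS16}, and was applied to DP-SCO by \citet{BFTT19}.

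\section{Output Perturbation for Strongly Convex Losses}\label{sec:pert}

We allow a public regularizer, which Section~\ref{sec:erm} will need. Fix $c\in\cK$ and $\lambda\ge0$ with $\rho:=\mu+\lambda>0$, and let
\[
f_i(\theta):=\frac1m\sum_{j}\ell(\theta;x_{i,j})+\frac\lambda2\|\theta-c\|^2,
\qquad
\theta^*_{\lambda,c}(\bx):=\argmin_{\theta\in\cK}\frac1n\sum_i f_i(\theta).
\]
Each $f_i$ is $\rho$-strongly convex, and $\theta^*_{\lambda,c}(\bx^\pi)=\theta^*_{\lambda,c}(\bx)$ for every $\pi$.

\begin{theorem}\label{thm:pert}
Let $\beta\in(0,1)$ and $n\ge C\log(1/\delta)/\eps$. Algorithm~\ref{alg:vote} is $(\eps,\delta)$-DP. For every $\bx$ and all but a $\beta$ fraction of permutations $\pi$, its output on $\bx^\pi$ is always
\[
\theta^*_{\lambda,c}(\bx)+\frac{sG}{\rho}\,\xi,
\qquad\text{with}\quad
s=s(\eps,\delta,\beta)=\Theta\left(\frac{\sqrt{\log(n/\beta)}}{n\sqrt m}\cdot\frac{\log^{1.5}(1/\delta)}{\eps^2}\right),
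\]
where $\xi\sim\cN(0,I)$ is the vector drawn by the algorithm. Moreover, $s\ge 1/(nm)$.
\end{theorem}

The case $\lambda=0$ gives Theorem 3.1 of \citet{GKK23a}.

\subsection{A Generic Test-and-Release Step}

Let $\kappa:=\lceil 2\ln(2/\delta)/\eps\rceil$. Let $Z\in\{0,\dots,2\kappa\}$ have $\Pr[Z=z]\propto e^{-\eps|z-\kappa|/2}$, and let $\xi\sim\cN(0,I)$ be independent of $Z$.

\begin{lemma}\label{lem:ptr}
Suppose that $k(\bx)\in\mathbb Z_{\ge0}$ and $\varphi(\bx)\in\R^d$ satisfy, for all $\bx\sim\bx'$,
\begin{enumerate}
\item[(a)] $|k(\bx)-k(\bx')|\le1$, and
\item[(b)] $\|\varphi(\bx)-\varphi(\bx')\|\le\Delta$ if $k(\bx),k(\bx')\le3\kappa$.
\end{enumerate}
With $\sigma$ as in \eqref{eq:gauss}, the mechanism that returns $\varphi(\bx)+\sigma\xi$ if $k(\bx)\le Z$, and $\bot$ otherwise, is $(\eps,\delta)$-DP.
\end{lemma}

\begin{proof}
Fix $\bx\sim\bx'$. If $k(\bx)$ and $k(\bx')$ both exceed $2\kappa$, both outputs are $\bot$. Otherwise both are at most $2\kappa+1\le3\kappa$, so $\varphi(\bx)+\sigma\xi$ and $\varphi(\bx')+\sigma\xi$ are $(\eps/2,\delta/2)$-close. So are $Z-k(\bx)$ and $Z-k(\bx')$, since consecutive masses of $Z$ are within a factor $e^{\eps/2}$ and each endpoint has mass at most $e^{-\eps\kappa/2}\le\delta/2$. The output is a fixed function of these two independent variables.
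\end{proof}

\subsection{Proposals \& Objections}

Let $\tau:=G\sqrt{8\ln(2n/\beta)/m}$.

\begin{definition}
A \emph{proposal} is a tuple $(\theta,v_1,\dots,v_n)$ with $\theta\in\cK$ and $v_i\in\R^d$, such that $\sum_iv_i=0$ and $\|v_i\|\le\tau$ for all $i$. User $i$ \emph{accepts} it if $\theta$ minimizes $f_i-\ip{v_i}{\cdot}$ over $\cK$, and \emph{objects} otherwise.
\end{definition}

Let $k(\bx)$ be the least number of objections to any proposal, and let $\varphi(\bx)$ be the point $\theta$ of a proposal that attains it.\footnote{Any measurable rule for ties will do. The proposals form a compact set and acceptance is a closed condition, so one can take the lexicographically first.}

\begin{algorithm}[ht]
\caption{$\mathsf{VotePert}_{\eps,\delta,\beta}(\lambda,c;\bx)$}
\label{alg:vote}
\begin{algorithmic}[1]
\STATE $\Delta\gets 28\kappa\tau/(\rho n)$, and set $\sigma$ by \eqref{eq:gauss}
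\STATE Draw $Z$ and $\xi$
\RETURN $\varphi(\bx)+\sigma\xi$ if $k(\bx)\le Z$, and $\bot$ otherwise
\end{algorithmic}
\end{algorithm}

The first lemma below gives privacy, and the second gives accuracy.

\begin{lemma}\label{lem:close}
If all but at most $r<n$ users accept both $(\theta,v)$ and $(\theta',v')$, then $\|\theta-\theta'\|\le\frac{2r\tau}{\rho(n-r)}$.
\end{lemma}

\begin{proof}
Let $S$ be the set of users who accept both. For $i\in S$, \eqref{eq:two} gives $\rho\|\theta-\theta'\|^2\le\ip{v_i-v_i'}{\theta-\theta'}$. Summing over $S$ and using $\sum_iv_i=\sum_iv_i'=0$,
\[
(n-r)\rho\|\theta-\theta'\|^2\le-\sum_{i\notin S}\ip{v_i-v_i'}{\theta-\theta'}\le2r\tau\|\theta-\theta'\|.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:unanimous}
For every $\bx$, with probability at least $1-\beta$ over $\pi$, some proposal with point $\theta^*:=\theta^*_{\lambda,c}(\bx)$ is accepted by all users of $\bx^\pi$.
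\end{lemma}

\begin{proof}
Extend each $\ell(\cdot;x)$ to $\R^d$ by $\theta\mapsto\min_{u\in\cK}\{\ell(u;x)+G\|\theta-u\|\}$, which is convex and $G$-Lipschitz. By the sum rule and first-order optimality \citep[Theorems 23.8 and 27.4]{Roc70}, there are subgradients $g_{i,j}$ of $\ell(\cdot;x_{i,j})$ at $\theta^*$, of norm at most $G$, whose mean $\bar g$ satisfies
\begin{equation}\label{eq:opt}
\ip{\bar g+\lambda(\theta^*-c)}{u-\theta^*}\ge0\qquad\text{for all }u\in\cK .
\end{equation}
Fix them before drawing $\pi$, and put $v_i:=\frac1m\sum_jg_{\pi(i,j)}-\bar g$. These vectors sum to zero. For user $i$ of $\bx^\pi$, the function $f_i-\ip{v_i}{\cdot}$ has the subgradient $\bar g+\lambda(\theta^*-c)$ at $\theta^*$. By \eqref{eq:opt}, $\theta^*$ minimizes it over $\cK$.

It remains to bound $\|v_i\|$, for which we use the martingale of \citet{Ser74}. User $i$ draws $m$ of the $nm$ subgradients without replacement. Let $M_j$ be the mean of those left after $j$ draws. The increment
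\[
M_j-M_{j-1}=\frac{M_{j-1}-g_{\pi(i,j)}}{nm-j}
\]
has conditional mean zero. Hence $Y_j:=(nm-m)(M_j-\bar g)$, for $0\le j\le m$, is a martingale with increments of norm at most $2G$, and $Y_m=-mv_i$. By \eqref{eq:azuma}, $\Pr[\|v_i\|>\tau]\le2e^{-m\tau^2/(8G^2)}=\beta/n$. A union bound over the users finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pert}]
Choose $C$ so that $n\ge14\kappa$.

\textbf{Privacy Analysis.} We check the hypotheses of Lemma~\ref{lem:ptr} for $\bx\sim\bx'$. The number of objections to each proposal changes by at most one, and hence so does the minimum. This is (a). If $k(\bx),k(\bx')\le3\kappa$, then all but at most $6\kappa+1\le7\kappa$ users are unchanged and accept both selected proposals. Lemma~\ref{lem:close} gives $\|\varphi(\bx)-\varphi(\bx')\|\le28\kappa\tau/(\rho n)$, which is (b).

\textbf{Accuracy Analysis.} For $\pi$ as in Lemma~\ref{lem:unanimous}, we have $k(\bx^\pi)=0\le Z$, and Lemma~\ref{lem:close} with $r=0$ gives $\varphi(\bx^\pi)=\theta^*_{\lambda,c}(\bx)$. Finally, $\sigma=sG/\rho$ for $s=84\kappa\sqrt{8\ln(2n/\beta)\ln(3/\delta)}/(\eps n\sqrt m)$.
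\end{proof}

\section{User-Level DP-ERM}\label{sec:erm}

All four risk bounds come from Algorithm~\ref{alg:phased}, with different choices of a positive parameter $\rho_1\ge\mu$. With $T$ as in \eqref{eq:users}, fix
\[
\beta:=\frac1{T(nm)^2},\qquad s:=s(\eps/T,\delta/T,\beta)=\tO_\eps\Big(\frac1{n\sqrt m}\Big).
\]
Under \eqref{eq:users}, the algorithm is $(\eps,\delta)$-DP by Theorem~\ref{thm:pert} and composition. Only its accuracy remains to be proved.

\begin{algorithm}[ht]
\caption{$\mathsf{PhasedVote}_{\eps,\delta}(\rho_1;\bx)$}
\label{alg:phased}
\begin{algorithmic}[1]
\STATE $\htheta_0\gets$ a fixed point of $\cK$
\FOR{$t=1,\dots,T$}
\STATE $\rho_t\gets2^{t-1}\rho_1$ and $\lambda_t\gets\rho_t-\mu$
\STATE $y_t\gets\mathsf{VotePert}_{\eps/T,\delta/T,\beta}(\lambda_t,\htheta_{t-1};\bx)$
\STATE $\htheta_t\gets\Pi_\cK(y_t)$ if $y_t\ne\bot$, and $\htheta_t\gets\htheta_{t-1}$ otherwise
\ENDFOR
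\RETURN $\htheta_T$
\end{algorithmic}
\end{algorithm}

\subsection{Convex Losses}

\begin{theorem}\label{thm:erm}
For any convex $G$-Lipschitz loss and $n$ satisfying \eqref{eq:users}, there is an $(\eps,\delta)$-DP mechanism $\cM$ such that, for every $\bx$,
\[
\E_{\pi,\cM}\,\cL(\cM(\bx^\pi);\bx)-\min_\cK\cL(\cdot;\bx)\le5RGs\sqrt d=\tO_\eps\Big(\frac{RG\sqrt d}{n\sqrt m}\Big).
\]
\end{theorem}

Let $\xi_t$ be the Gaussian vector drawn in phase $t$. We compare the algorithm with the \emph{ideal iterates}
\[
\ttheta_0:=\htheta_0,\qquad
\theta^*_t:=\theta^*_{\lambda_t,\ttheta_{t-1}}(\bx),\qquad
\ttheta_t:=\Pi_\cK\Big(\theta^*_t+\frac{sG}{\rho_t}\xi_t\Big).
\]
The next two lemmas hold for every $\mu\ge0$. Put $B:=\min\{RG,\,2G^2/\mu\}$, read as $RG$ if $\mu=0$.

\begin{lemma}\label{lem:couple}
Fix $\bx$, and let $\htheta_T$ be the output of Algorithm~\ref{alg:phased} on $\bx^\pi$. Every $G$-Lipschitz, $\mu$-strongly convex $F:\cK\to\R$ satisfies $\E F(\htheta_T)\le\E F(\ttheta_T)+B/(nm)^2$.
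\end{lemma}

\begin{proof}
Condition on $\xi_1,\dots,\xi_T$. This fixes the ideal iterates and leaves $\pi$ uniform. With probability at least $1-T\beta=1-(nm)^{-2}$, the conclusion of Theorem~\ref{thm:pert} holds for $\pi$ at all $T$ pairs $(\lambda,c)=(\lambda_t,\ttheta_{t-1})$. In that case $\htheta_t=\ttheta_t$ for all $t$, by induction.

Otherwise we lose at most $\max F-\min F$. At distance $D\le R$ from a minimizer, $\frac\mu2D^2\le F-\min F\le GD$. Hence $\mu D\le2G$, and $\max F-\min F\le B$.
\end{proof}

\begin{lemma}\label{lem:telescope}
For every $\bx$,
\[
\E\,\cL(\ttheta_T;\bx)-\min_\cK\cL(\cdot;\bx)\le\frac{(\rho_1-\mu)R^2}{2}+\frac{3ds^2G^2}{\rho_1}.
\]
\end{lemma}

\begin{proof}
This is the telescoping argument of \citet{FKT20}. Write $\cL=\cL(\cdot;\bx)$, and let $\theta_0^*$ minimize $\cL$. Comparing $\theta_t^*$ with $\theta^*_{t-1}$ in the objective of phase $t$ gives
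\[
\cL(\theta_t^*)-\cL(\theta^*_{t-1})\le\frac{\lambda_t}2\|\theta^*_{t-1}-\ttheta_{t-1}\|^2 .
\]
For $t=1$ the right side is at most $(\rho_1-\mu)R^2/2$. For $t\ge2$, since projection is non-expansive, its expectation is at most $\frac{\rho_t}2\,d\,(sG/\rho_{t-1})^2=ds^2G^2/\rho_{t-1}$. These terms sum to at most $2ds^2G^2/\rho_1$. Finally, because $2^{1-T}\le1/(nm)\le s$,
\[
\E[\cL(\ttheta_T)-\cL(\theta_T^*)]\le G\cdot\frac{sG\sqrt d}{\rho_T}\le\frac{ds^2G^2}{\rho_1}.
\]
Adding these bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:erm}]
Take $\mu=0$ and $\rho_1=Gs\sqrt d/R$. By Lemmas~\ref{lem:couple} and~\ref{lem:telescope}, the excess risk is at most $\frac72RGs\sqrt d+RG/(nm)^2\le5RGs\sqrt d$.
\end{proof}

\subsection{Strongly Convex Losses}

\begin{theorem}\label{thm:sc-erm}
If the loss is also $\mu$-strongly convex with $\mu>0$, then Theorem~\ref{thm:erm} holds with the bound $5ds^2G^2/\mu=\tO_\eps\big(\frac{G^2d}{\mu n^2m}\big)$.
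\end{theorem}

\begin{proof}
Take $\rho_1=\mu$ in the same two lemmas, and use $B/(nm)^2\le2s^2G^2/\mu$.
\end{proof}

\section{User-Level DP-SCO}\label{sec:sco}

We keep the same algorithm, and write $\alpha:=\sqrt{ds^2+1/(nm)}$.

\subsection{Convex Losses}

\begin{theorem}[Main Theorem]\label{thm:sco}
For any convex $G$-Lipschitz loss and $n$ satisfying \eqref{eq:users}, there is an $(\eps,\delta)$-DP mechanism $\cM$ such that, for every $\cD$,
\[
\E_{\bx\sim\cD^{n\times m},\cM}\,\cL(\cM(\bx);\cD)-\min_\cK\cL(\cdot;\cD)\le6RG\alpha
=\tO_\eps\Big(RG\Big(\frac{\sqrt d}{n\sqrt m}+\frac1{\sqrt{nm}}\Big)\Big).
\]
\end{theorem}

The only further ingredient is that the ideal iterates generalize.

\begin{lemma}\label{lem:stable}
For $\bx\sim\cD^{n\times m}$ and any $\mu\ge0$, we have $\E\,\cL(\ttheta_T;\cD)\le\E\,\cL(\ttheta_T;\bx)+\frac{4G^2}{\rho_1nm}$.
\end{lemma}

\begin{proof}
Replace $x_{i,j}$ by an independent sample $z\sim\cD$, keep the same $\xi_t$, and call the new ideal iterates $\ttheta'_t$. Let $D_t:=\|\ttheta_t-\ttheta'_t\|$, so $D_0=0$. The two regularizers in phase $t$ differ by an affine function whose gradient has norm $\lambda_tD_{t-1}$. The difference of the two objectives is therefore $(\lambda_tD_{t-1}+\frac{2G}{nm})$-Lipschitz. By \eqref{eq:two}, the bound $\lambda_t\le\rho_t$ and non-expansiveness of $\Pi_\cK$,
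\[
D_t\le D_{t-1}+\frac{2G}{\rho_tnm},\qquad\text{and hence}\qquad D_T\le\frac{4G}{\rho_1nm}.
\]
Since $x_{i,j}$ and $z$ are exchangeable,
\[
\E\,\cL(\ttheta_T;\cD)=\E\,\ell(\ttheta_T;z)=\E\,\ell(\ttheta'_T;x_{i,j})\le\E\,\ell(\ttheta_T;x_{i,j})+\frac{4G^2}{\rho_1nm}.
\]
Average over $(i,j)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sco}]
For i.i.d.\ data, $\bx^\pi$ has the same law as $\bx$, and $\E\min_\cK\cL(\cdot;\bx)\le\min_\cK\cL(\cdot;\cD)$. Apply Lemma~\ref{lem:couple} with $F=\cL(\cdot;\cD)$, then Lemma~\ref{lem:stable}, then Lemma~\ref{lem:telescope}. The excess population risk of Algorithm~\ref{alg:phased} is at most
\begin{equation}\label{eq:master}
\frac{(\rho_1-\mu)R^2}{2}+\frac{4G^2\alpha^2}{\rho_1}+\frac{B}{(nm)^2}.
\end{equation}
For $\mu=0$ and $\rho_1=G\alpha/R$, this is at most $6RG\alpha$.
\end{proof}

\subsection{Strongly Convex Losses}

\begin{theorem}\label{thm:sc-sco}
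If the loss is also $\mu$-strongly convex with $\mu>0$, then Theorem~\ref{thm:sco} holds with the bound $6G^2\alpha^2/\mu=\tO_\eps\big(\frac{G^2}{\mu}\big(\frac d{n^2m}+\frac1{nm}\big)\big)$.
\end{theorem}

\begin{proof}
Take $\rho_1=\mu$ in \eqref{eq:master}.
\end{proof}

\section{Discussion \& Open Problems}

The proof uses convexity in the privacy test itself: the optimality of a sum has a certificate that each user can check alone. For this reason it bypasses, and does not reprove, the general mechanism of \citet{GKK23a} for arbitrary functions of low deletion sensitivity. It would be interesting to find other estimators with certificates of this kind.

We have not optimized logarithmic factors. Appendix~\ref{app:fast} assumes exact solutions to its convex programs, and we do not know whether an approximate implementation can match the gradient complexity of \citet{LLA24}.

\appendix

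\section{On Avoiding the Search over Proposals}\label{app:fast}

This appendix replaces the pair $(k,\varphi)$ of Section~\ref{sec:pert} by an explicit one. The weights below are a deterministic form of the FriendlyCore filter \citep{TCKMS22,AL24}, in the spirit of \citet{BHS23}. Lipschitz extensions of losses were used for output perturbation by \citet{Low26a}, and the Huber loss for user-level means by \citet{Zhao24}. \citet{Low26b} also uses a robust center that is never released.

\begin{theorem}
Theorem~\ref{thm:pert} holds with $s=\Theta\Big(\frac{\sqrt{\log(n/\beta)\log(1/\delta)}}{\eps n\sqrt m}\Big)$ for a mechanism that solves $n+1$ convex programs and performs $O(n^2d)$ further arithmetic operations.
\end{theorem}

Sections~\ref{sec:erm} and~\ref{sec:sco} apply to this mechanism unchanged. Up to logarithms, Theorem~\ref{thm:sco} then gives the optimal rate $RG\big(\frac{\sqrt d}{\eps n\sqrt m}+\frac1{\sqrt{nm}}\big)$ of \citet{AL24}.

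\begin{proof}
Choose $C$ so that $n\ge24\kappa$. Let $a_i:=\argmin_\cK f_i$ and $r:=2\tau/\rho$, and set
\[
N_i:=\{j:\|a_j-a_i\|\le r\},\quad
w_i:=\max\Big\{0,\frac{3|N_i|}n-2\Big\},\quad
W:=\sum_iw_i,\quad
\bar a:=\frac1W\sum_iw_ia_i,
\]
with $\bar a:=0$ if $W=0$. The function $h_i:=f_i-\frac\rho2\|\cdot-a_i\|^2$ is convex on $\cK$. Hence $H_i(\theta):=\min_{u\in\cK}\{h_i(u)+2\tau\|\theta-u\|\}$ is convex and $2\tau$-Lipschitz. We apply Lemma~\ref{lem:ptr} with $\Delta=44\tau/(\rho n)$ and
\[
k(\bx):=\Big\lceil\frac{n-W}4\Big\rceil,\qquad
\varphi(\bx):=\argmin_{\theta\in\cK}\ \frac1n\sum_iH_i(\theta)+\frac\rho2\|\theta-\bar a\|^2 .
\]
Given the $a_i$, computing $\varphi(\bx)$ is one convex program in $(\theta,u_1,\dots,u_n)$.

\textbf{Privacy Analysis.} Let $\bx\sim\bx'$, and mark the quantities for $\bx'$ with primes. The changed user's weight moves by at most $1$, and every other weight by at most $3/n$. Thus $|W-W'|\le4$, which gives (a).

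For (b), suppose $k(\bx),k(\bx')\le3\kappa$, so that $W,W'\ge n/2$. Call a point $a_i$ or $a_i'$ \emph{heavy} if its weight in its own dataset is positive. The neighbor sets of two heavy points share more than $n/3\ge1$ indices, and so they share an unchanged user. Any two heavy points are therefore within $2r$ of each other, and each is within $2r$ of their convex combination $\bar a'$. In the identity
\[
W(\bar a-\bar a')=\sum_i\big[w_i(a_i-\bar a')-w_i'(a_i'-\bar a')\big],
\]
the changed user contributes at most $4r$ in norm, and the others at most $6r$ in total. So $\|\bar a-\bar a'\|\le20r/n=40\tau/(\rho n)$. The difference of the objectives defining $\varphi(\bx)$ and $\varphi(\bx')$ has Lipschitz constant at most $4\tau/n+\rho\|\bar a-\bar a'\|\le44\tau/n$, and \eqref{eq:two} gives (b).

\textbf{Accuracy Analysis.} By Lemma~\ref{lem:unanimous}, it suffices to treat a dataset whose users all accept a proposal $(\theta^*,v)$. By \eqref{eq:two}, $\|a_i-\theta^*\|\le\tau/\rho$ for all $i$. Hence every weight is $1$, $k=0$, and $\bar a$ is the mean of the $a_i$. Put $p_i:=v_i-\rho(\theta^*-a_i)$, so $\|p_i\|\le2\tau$. Acceptance and strong convexity give
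\[
f_i(u)\ge f_i(\theta^*)+\ip{v_i}{u-\theta^*}+\frac\rho2\|u-\theta^*\|^2\qquad\text{for all }u\in\cK,
\]
which rearranges to $h_i(u)\ge h_i(\theta^*)+\ip{p_i}{u-\theta^*}$. Since $2\tau\|\theta-u\|\ge\ip{p_i}{\theta-u}$ and $h_i(\theta^*)\ge H_i(\theta^*)$, we get $H_i(\theta)\ge H_i(\theta^*)+\ip{p_i}{\theta-\theta^*}$. The objective defining $\varphi$ thus has the subgradient
\[
\frac1n\sum_ip_i+\rho(\theta^*-\bar a)=\frac1n\sum_iv_i=0
\]
at $\theta^*$, so $\varphi=\theta^*$. The value of $s$, and the bound $s\ge1/(nm)$, follow from \eqref{eq:gauss}.
\end{proof}

\end{document}
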